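\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{ex}{Example}

\newcommand{\mc}{\mathcal C}
\newcommand{\gs}{\mathrm{GS}}
\newcommand{\order}{\mathrm{Ord}}
\newcommand{\vo}{\mathrm{VO}}
\newcommand{\cvo}{\mathrm{CVO}}
\newcommand{\dvo}{\mathrm{DVO}}
\newcommand{\cwvo}{\mathrm{CWVO}}

\title{Why $\sqrt n$ or $n$ Vote Operations?\\ A Pigeonhole Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix a generalized scoring rule on a fixed set of alternatives and a finite set of integer vote operations, and draw $n$ votes i.i.d.\ from a fixed distribution. A theorem of Xia states that for large $n$, with probability at least $1-\epsilon$, the number of operations needed to make an alternative win, to make it lose, or to change the winner is $0$, $\Theta(\sqrt n)$, $\Theta(n)$, or $\infty$. We give a short proof that uses only the pigeonhole principle, the law of large numbers and the one-dimensional Central Limit Theorem. It needs no integer programming.

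The original statement requires one correction. If two score components are equal on every vote that can be drawn, and some operation separates them, then the answer can be a positive constant. We prove the four-case theorem whenever no such pair exists, which includes every setting to which the original argument applies. For all other distributions and integer operations, we prove that a bounded answer is the only additional case.
\end{abstract}

\section{Introduction}

A voting rule turns the rankings of many agents into one decision, and an interested party may try to steer that decision. By the Gibbard--Satterthwaite theorem~\cite{Gibbard,Satterthwaite}, every non-dictatorial rule with at least three possible winners sometimes rewards an insincere vote. Three ways of interfering with the votes have received particular attention.
\begin{itemize}
\item \emph{Manipulation}: some voters choose their ballots strategically~\cite{BTT89}.
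\item \emph{Bribery}: an outsider has some of the ballots rewritten~\cite{FHH}.
\item \emph{Control}: the organizer admits extra ballots or discards existing ones~\cite{BTT92}.
\end{itemize}

How much interference does a large random election require? Under suitable conditions on the distribution of the votes, the critical number of manipulators among $n$ voters has order $\sqrt n$. This was shown by Procaccia and Rosenschein~\cite{PR} for positional scoring rules, and by Xia and Conitzer~\cite{XC} for \emph{generalized scoring rules (GSRs)}. A GSR adds up one vector for each vote and chooses the winner from the order of the components of the sum. Positional scoring rules, Copeland, maximin, STV and ranked pairs all have this form.

Xia~\cite{Xia} treated all three kinds of interference together, by modeling each available action as an integer vector that is added to the sum. He called these vectors \emph{vote operations}. His main theorem says that, for integer GSRs, the number of operations needed is typically $0$, $\Theta(\sqrt n)$, $\Theta(n)$, or $\infty$.

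\subsection{Our Contributions}

We give a simpler proof of Xia's theorem. Call two components a \emph{permanent tie} if they are equal on every vote of positive probability.

\medskip
\noindent\textbf{Theorem~\ref{thm:main} (informal version).}
Fix the alternatives, a GSR, finitely many integer vote operations, and a distribution from which $n$ votes are drawn independently. If no operation breaks a permanent tie, then for large $n$, with probability more than $1-\epsilon$, the number of operations needed is $0$, $\Theta(\sqrt n)$, $\Theta(n)$, or $\infty$. Without this hypothesis, the same holds with one more case: the number may be positive and bounded by a constant.
\medskip

The proof rests on one deterministic fact (Lemma~\ref{lem:gap}): \emph{up to constants, the size of a nonempty optimal solution is the gap between two components of the original score vector.} To see this, remove from the solution a bounded number of operations, mixed in almost the same proportions as the whole. By optimality, some comparison between two components changes, and these two components have the required gap. Each gap is a sum of $n$ i.i.d.\ real random variables, so the theorem follows.

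The hypothesis on permanent ties does not appear in~\cite{Xia}, and the four-case statement is false without it (Example~\ref{ex:veto}). The argument in~\cite{Xia} tacitly assumes that there are no permanent ties at all. Our hypothesis is weaker, and it is necessary and sufficient for the four cases to hold however the winner is chosen from the order of the components. We also allow the rule's score vectors to be real.

\subsection{Related Work and Discussion}

\noindent\textbf{The original proof.}
Xia~\cite{Xia} first shows that the gaps have order $\sqrt n$ or $n$, quoting~\cite{XiaMoV}. We keep this step and prove it in a few lines. He then sets up two families of integer programs, one indexed by the target preorders and one by the refinements of the preorder of the expected scores. Their optima are bounded by the sensitivity theorem of Cook, Gerards, Schrijver and Tardos~\cite{Cook}. Separate claims handle the orders $\sqrt n$ and $n$, and the argument is then adapted to each goal.

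Lemma~\ref{lem:gap} replaces everything after the first step. It is proved from scratch, and it mentions neither the distribution, nor the goal, nor the two orders of magnitude. It also applies unchanged when the supply of each operation is limited, as in bribery and control, for which~\cite{Xia} needs a further argument.

\medskip
\noindent\textbf{Three related results.}
First, Xia~\cite{XiaMoV} obtained the orders $\sqrt n$ and $n$ for the margin of victory, under a continuity condition on the rule. Second, Mossel, Procaccia and R\'acz~\cite{MPR} proved that the power of a coalition has a smooth phase transition at the scale $\sqrt n$. They assume that the distribution has full support and that every alternative wins with probability bounded away from zero. Third, Xia~\cite{XiaImpact} used a polyhedral analysis to find tight bounds on the probability that a coalition can influence an election, in a semi-random model with strictly positive distributions. These results give finer information in their own settings. We know of no earlier proof for general operations and distributions other than the one in~\cite{Xia}.

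\medskip
\noindent\textbf{Sources of the method.}
The pigeonhole step is Dirichlet's proof of his theorem on simultaneous approximation~\cite[Chapter~XI]{HW}. The use of such an approximation to control integer linear forms with small coefficients is familiar from Frank and Tardos~\cite{FT}. Cancelling a small part of an optimal solution is a standard device in proximity bounds for integer programs~\cite{Cook,EW}, and Eisenbrand and Weismantel~\cite{EW} find that part by the Steinitz lemma and the pigeonhole principle. Our contribution is to use these ideas to tie the optimum, from above and from below, to a single gap.

\subsection{Structure of the Paper}

Sections~\ref{sec:prelim} and~\ref{sec:model} recall the model. The whole proof consists of the lemma in Section~\ref{sec:lemma} and the short deduction in Section~\ref{sec:main}. Section~\ref{sec:app} treats manipulation, bribery and control, and Section~\ref{sec:future} discusses the limits of the method.

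\section{Preliminaries}\label{sec:prelim}

Fix a set $\mc=\{c_1,\dots,c_m\}$ of $m\geq2$ alternatives. A \emph{vote} is an element of the set $L(\mc)$ of linear orders on $\mc$, and a \emph{profile} is a list $P=(V_1,\dots,V_n)$ of votes.

For $x\in\mathbb R^K$, let $\order(x)$ be the total preorder that ranks the indices $1,\dots,K$ by the values $x_1,\dots,x_K$. Thus $\order(x)$ records exactly the signs of the differences $x_i-x_j$. Throughout, a sign is one of $-$, $0$, $+$. We call $|x_i-x_j|$ a \emph{gap} of $x$.

\begin{dfn}[\cite{XC}]
Let $f:L(\mc)\to\mathbb R^K$, and let $g$ map the total preorders on $\{1,\dots,K\}$ to $\mc$. Write $f(P)=f(V_1)+\dots+f(V_n)$. The \emph{generalized scoring rule} $\gs(f,g)$ elects $g(\order(f(P)))$. It is an \emph{integer} GSR if $f$ takes values in $\mathbb Z^K$.
\end{dfn}

For instance, the veto rule has $K=m$. Here $f(V)_i$ is $0$ if $V$ ranks $c_i$ last and is $1$ otherwise, and $g$ elects the alternative with the highest total, breaking ties toward the smaller index.

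\section{Vote Operations}\label{sec:model}

A set of $T\geq1$ \emph{vote operations} is a matrix $\Delta\in\mathbb Z^{K\times T}$. Applying operation $t$ adds column $t$ to the total score vector. We write $\Delta_i$ for row $i$. A \emph{plan} is a vector $v\in\mathbb Z_{\geq0}^T$ that says how often each operation is applied, and its \emph{size} is $\|v\|_1$. At a profile $P$, the plan \emph{elects} $g(\order(f(P)+\Delta v))$.

\begin{dfn}[\cite{Xia}]
The constructive value $\cvo(P,c)$ is the least size of a plan that elects $c$. The destructive value $\dvo(P,c)$ is the least size of a plan that elects an alternative other than $c$. The change-winner value $\cwvo(P,c)$, which does not depend on $c$, is $\dvo(P,\gs(f,g)(P))$. Each value is $\infty$ if no suitable plan exists.
\end{dfn}

We need only one property of optimal plans. Inequalities, floors and fractional parts of vectors are taken coordinatewise.

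\begin{dfn}
A plan $v$ is \emph{irredundant} at $x\in\mathbb R^K$ if $\order(x+\Delta w)\neq\order(x+\Delta v)$ for every plan $w\leq v$ with $w\neq v$.
\end{dfn}

For each of the three goals, an optimal plan is irredundant at $f(P)$, because a smaller plan that produced the same preorder would elect the same alternative.

\section{The Pigeonhole Lemma}\label{sec:lemma}

Let $D$ be the least positive integer with $|\Delta_{it}-\Delta_{jt}|\leq D$ for all $i,j,t$. Then
\begin{equation}\label{eq:lip}
|(\Delta_i-\Delta_j)\cdot z|\leq D\|z\|_1\qquad\text{for all }z\in\mathbb R^T.
\end{equation}
Put $N=(2DT)^T$ and $M=2DN^2$. These constants depend only on $\Delta$.

\begin{lemma}\label{lem:gap}
Let $v$ be a plan of size $k\geq1$ that is irredundant at $x\in\mathbb R^K$. Then there are $i,j$ with $\Delta_i\neq\Delta_j$ such that
\[
\frac{|x_i-x_j|}{M}\;\leq\;k\;\leq\;M\bigl(|x_i-x_j|+1\bigr).
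\]
\end{lemma}

\begin{proof}
We first find a plan $u\leq v$ whose size $q$ satisfies
\begin{equation}\label{eq:approx}
1\leq q\leq N\qquad\text{and}\qquad\Bigl\|u-\frac qk\,v\Bigr\|_1<\frac1{2D}.
\end{equation}
If $k\leq N$, take $u=v$. Otherwise, cut $[0,1)^T$ into $N$ half-open cubes of side $1/(2DT)$. By the pigeonhole principle, there are integers $0\leq r<s\leq N$ such that the fractional parts of $rv/k$ and $sv/k$ lie in the same cube. Then $q=s-r$ and $u=\lfloor sv/k\rfloor-\lfloor rv/k\rfloor$ satisfy~\eqref{eq:approx}, and $0\leq u\leq v$ because $s<k$. The size of $u$ is an integer within $1/2$ of $\|qv/k\|_1=q$, so it equals $q$.

Now remove $u$ from $v$. By irredundancy, the comparison between some two components $i,j$ changes. That is, with $a=\Delta_i-\Delta_j$ and $b=x_i-x_j$, the numbers $b+a\cdot v$ and $b+a\cdot(v-u)$ have different signs. Hence $a\cdot u\neq0$, so $\Delta_i\neq\Delta_j$, and
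\[
-b\ \text{ lies in the closed interval with endpoints }\ a\cdot v\ \text{ and }\ a\cdot(v-u).
\]
By~\eqref{eq:lip}, both endpoints have absolute value at most $Dk$. So $|b|\leq Dk$, which gives the lower bound on $k$. The interval has length $|a\cdot u|\leq DN$, so $|a\cdot v|\leq|b|+DN$. Finally, $a\cdot u$ is a nonzero \emph{integer}, so \eqref{eq:lip} and~\eqref{eq:approx} give
\[
1\;\leq\;|a\cdot u|\;<\;\frac qk\,|a\cdot v|+\frac12\;\leq\;\frac Nk\bigl(|b|+DN\bigr)+\frac12 .
\]
Therefore $k<2N(|b|+DN)\leq M(|b|+1)$.
\end{proof}

\section{The Main Theorem}\label{sec:main}

Let $\pi$ be a distribution on $L(\mc)$, and let $P_n$ consist of $n$ votes drawn independently from $\pi$. Theorem~1 of~\cite{Xia} asserts the cases $0$, $\Theta(\sqrt n)$, $\Theta(n)$, $\infty$ for every integer GSR, every $\pi$ and every $\Delta$. We begin with the example that forces a correction.

\begin{ex}\label{ex:veto}
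Take the veto rule with three alternatives, and let the operations be the additions of a single vote. Let $\pi$ be uniform on the two votes that rank $c_3$ last. Then $f(P_n)=(n,n,0)$, and $c_1$ wins. One more vote that ranks $c_1$ last gives $(n,n+1,1)$, and $c_2$ wins. So for every $n$, with probability one,
\[
\cvo(P_n,c_2)=\dvo(P_n,c_1)=\cwvo(P_n,c_1)=1 .
\]
\end{ex}

\begin{dfn}
A pair $i\neq j$ is a \emph{permanent tie} if $f(V)_i=f(V)_j$ for every vote $V$ with $\pi(V)>0$. We say that $\Delta$ \emph{preserves permanent ties} if $\Delta_i=\Delta_j$ for every such pair.
\end{dfn}

\begin{thm}\label{thm:main}
Fix a GSR $\gs(f,g)$, integer or not, a distribution $\pi$ on $L(\mc)$, and vote operations $\Delta\in\mathbb Z^{K\times T}$. For every $\epsilon>0$ there is $\beta>1$ such that the following holds for all sufficiently large $n$, every $c\in\mc$, and every $\vo\in\{\cvo,\dvo,\cwvo\}$.

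If $\Delta$ preserves permanent ties, then with probability more than $1-\epsilon$ the value $k=\vo(P_n,c)$ satisfies one of
\[
\text{\rm(i) }k=0,\qquad
\text{\rm(ii) }\frac{\sqrt n}{\beta}<k<\beta\sqrt n,\qquad
\text{\rm(iii) }\frac n\beta<k<\beta n,\qquad
\text{\rm(iv) }k=\infty .
\]
Without the hypothesis on permanent ties, the same holds with the additional case {\rm(v)}~$1\leq k\leq M$.
\end{thm}

\begin{proof}
\emph{Step 1: the gaps.} Put $x=f(P_n)$, and let $i\neq j$ be a pair that is not a permanent tie. Then $x_i-x_j$ is a sum of $n$ independent copies of the bounded random variable $X=f(V)_i-f(V)_j$, where $V\sim\pi$, and $X$ is not almost surely zero. Put $\lambda_{ij}=n$ if $\mathbb EX\neq0$, and $\lambda_{ij}=\sqrt n$ if $\mathbb EX=0$.

In the first case, $|x_i-x_j|/\lambda_{ij}$ converges in probability to $|\mathbb EX|$, by the law of large numbers. In the second case, it converges in distribution to the absolute value of a normal variable of variance $\mathbb EX^2>0$, by the Central Limit Theorem. Both limits lie in $(0,\infty)$ almost surely. By a union bound over the pairs, there is therefore $\gamma>1$ such that, for all large $n$, with probability more than $1-\epsilon$,
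\begin{equation}\label{eq:event}
\lambda_{ij}/\gamma<|x_i-x_j|<\gamma\lambda_{ij}\quad\text{for every pair $i\neq j$ that is not a permanent tie.}
\end{equation}

\emph{Step 2: the plans.} Put $\beta=2M\gamma$. Suppose that \eqref{eq:event} holds and that $0<k<\infty$. Then $k$ is the size of a plan that is irredundant at $x$. Let $i,j$ be the pair given by Lemma~\ref{lem:gap}. If it is not a permanent tie, then
\[
\frac{\lambda_{ij}}{\beta}<\frac{\lambda_{ij}}{M\gamma}<k<M(\gamma\lambda_{ij}+1)\leq\beta\lambda_{ij},
\]
which is (ii) or (iii). If it is a permanent tie, then $x_i=x_j$ and so $k\leq M$, which is (v). Since $\Delta_i\neq\Delta_j$, the pair cannot be a permanent tie when $\Delta$ preserves permanent ties.
\end{proof}

\noindent\textbf{Comments on the hypothesis.}
Lemma~2 of~\cite{Xia} asserts that components with equal expectations typically differ by $\Theta(\sqrt n)$. This fails at every permanent tie, so the original argument, as written, applies only when there are none. In that case our hypothesis holds vacuously, and Theorem~\ref{thm:main} gives exactly Xia's conclusion.

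No weaker condition on $(f,\pi,\Delta)$ yields the four cases for every $g$. Indeed, suppose that some operation breaks a permanent tie $i,j$. Let $g$ elect $c_1$ when components $i$ and $j$ are tied, and $c_2$ otherwise. Then all three values in Example~\ref{ex:veto} again equal $1$ almost surely. Hence the four-case conclusion holds for every $g$ if and only if $\Delta$ preserves permanent ties.

\section{Applications of the Main Theorem}\label{sec:app}

Xia~\cite{Xia} applies his theorem to the following problems. Each asks for the least number of actions that achieves a goal, and has value $\infty$ if the goal cannot be achieved.
\begin{itemize}
\item In \emph{unweighted coalitional optimization}, an action adds an arbitrary vote.
\item In \emph{bribery}, an action replaces one of the original votes.
\item In \emph{control by adding votes}, an action adds an unused vote from a given pool. In \emph{control by deleting votes}, it removes one of the original votes.
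\item The \emph{margin of victory} counts the replacements needed to change the winner.
\item The \emph{minimum manipulation coalition size} counts the same, but every voter whose vote is replaced must prefer the new winner to the old one.
\end{itemize}
In the first three items, the goal is either to make a given alternative win or to make it lose. Most of these problems restrict the plans that may be used. This does not affect our proof, which only ever removes operations from a plan.

\begin{coro}
Fix an integer GSR, a distribution $\pi$, and one of the problems above. For every $\epsilon>0$ there is $\beta>1$ such that, for all large $n$, with probability more than $1-\epsilon$, the value of the problem at $P_n$ satisfies one of {\rm(i)--(v)}, where $M$ depends only on the rule. If $\pi$ gives every vote positive probability, then {\rm(v)} can be omitted. For control by adding votes, the pool may be arbitrary and may depend on $P_n$.
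\end{coro}

\begin{proof}
Give $\Delta$ one column for each type of action: $f(V)$ for adding $V$, $-f(W)$ for deleting $W$, and $f(V)-f(W)$ for replacing $W$ by $V$. Let the plan $v$ count the actions of each type in an optimal solution. Suppose that a plan $w\leq v$ with $w\neq v$ produces the same preorder, and carry out only $w_t$ of the actions of each type $t$. This is still allowed, and it elects the same alternative. In the coalition problem, the remaining members still prefer that alternative to the old winner. This contradicts optimality, so $v$ is irredundant at $f(P_n)$.

The proof of Theorem~\ref{thm:main} used no other property of the optimal plan, so it applies. If $\pi$ has full support, then a permanent tie $i,j$ satisfies $f(V)_i=f(V)_j$ for all $V\in L(\mc)$, and hence $\Delta_i=\Delta_j$.
\end{proof}

\section{Discussions and Future Work}\label{sec:future}

\noindent\textbf{The role of integrality.}
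The proof uses the integrality of $\Delta$ once, to pass from $a\cdot u\neq0$ to $|a\cdot u|\geq1$. Lemma~\ref{lem:gap} fails without it. Take $K=T=2$, $\Delta_1=(1,-\sqrt2)$, $\Delta_2=(0,0)$, and $x=(r\sqrt2-\lfloor r\sqrt2\rfloor,\,0)$ for a positive integer $r$. The only plan that ties the two components is $(\lfloor r\sqrt2\rfloor,r)$, so this plan is irredundant. Its size grows with $r$, while the gap stays below $1$. We make no claim about Theorem~\ref{thm:main} for irrational operations.

\medskip
\noindent\textbf{The constants.}
Our constant $M$ is exponential in $T\log(2DT)$, and we have not tried to reduce it. Like the original theorem, ours keeps the number of alternatives fixed and does not say how likely each case is. For strictly positive distributions, \cite{MPR,XiaImpact} address questions of the latter kind. It would be useful to know for which common rules the constant in Lemma~\ref{lem:gap} can be taken polynomial in $m$.

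\begin{thebibliography}{99}\small

\bibitem{BTT89}
J.~Bartholdi III, C.~Tovey, M.~Trick, 1989. The computational difficulty of manipulating an election. Social Choice and Welfare 6(3), 227--241.

\bibitem{BTT92}
J.~Bartholdi III, C.~Tovey, M.~Trick, 1992. How hard is it to control an election? Mathematical and Computer Modelling 16(8--9), 27--40.

\bibitem{Cook}
W.~Cook, A.~M.~H. Gerards, A.~Schrijver, \'E.~Tardos, 1986. Sensitivity theorems in integer linear programming. Mathematical Programming 34(3), 251--264.

\bibitem{EW}
F.~Eisenbrand, R.~Weismantel, 2017. Proximity results and faster algorithms for integer programming using the Steinitz lemma. arXiv:1707.00481.

\bibitem{FHH}
P.~Faliszewski, E.~Hemaspaandra, L.~A. Hemaspaandra, 2009. How hard is bribery in elections? Journal of Artificial Intelligence Research 35, 485--532.

\bibitem{FT}
A.~Frank, \'E.~Tardos, 1987. An application of simultaneous Diophantine approximation in combinatorial optimization. Combinatorica 7(1), 49--65.

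\bibitem{Gibbard}
A.~Gibbard, 1973. Manipulation of voting schemes: A general result. Econometrica 41, 587--601.

\bibitem{HW}
G.~H. Hardy, E.~M. Wright, 2008. An Introduction to the Theory of Numbers, 6th edition. Oxford University Press.

\bibitem{MPR}
E.~Mossel, A.~D. Procaccia, M.~Z. R\'acz, 2013. A smooth transition from powerlessness to absolute power. Journal of Artificial Intelligence Research 48, 923--951. arXiv:1205.2074.

\bibitem{PR}
A.~D. Procaccia, J.~S. Rosenschein, 2007. Average-case tractability of manipulation in voting via the fraction of manipulators. In: Proceedings of AAMAS, 718--720.

\bibitem{Satterthwaite}
M.~Satterthwaite, 1975. Strategy-proofness and Arrow's conditions: Existence and correspondence theorems for voting procedures and social welfare functions. Journal of Economic Theory 10, 187--217.

\bibitem{XiaMoV}
L.~Xia, 2012. Computing the margin of victory for various voting rules. In: Proceedings of the ACM Conference on Electronic Commerce, 982--999.

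\bibitem{Xia}
L.~Xia, 2012. How many vote operations are needed to manipulate a voting system? arXiv:1204.1231. A version appears in the proceedings of COMSOC 2012.

\bibitem{XiaImpact}
L.~Xia, 2023. The impact of a coalition: Assessing the likelihood of voter influence in large elections. arXiv:2202.06411.

\bibitem{XC}
L.~Xia, V.~Conitzer, 2008. Generalized scoring rules and the frequency of coalitional manipulability. In: Proceedings of the ACM Conference on Electronic Commerce, 109--118.

\end{thebibliography}
\end{document}
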